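\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title{The exact separability threshold of a random subspace\\ in large, comparable local dimensions}
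\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the normalized projection onto a Haar-distributed subspace of $\C^{d_1}\otimes\dots\otimes\C^{d_p}$, the state whose partial trace defines the Grassmannian ensemble. The number $p\ge 2$ of parties is fixed, and the local dimensions tend to infinity with bounded ratios. We prove that this state is fully separable with probability tending to one whenever the codimension of the subspace is at most $\sum_i(d_i-1)$. In any larger codimension the subspace almost surely contains no product vector, so the transition takes place between two consecutive integers. On the separable side, all states on the subspace in a ball around the normalized projection are separable, and the radius has optimal order. For large comparable dimensions, this answers a question of Ruskai and Werner on the smallest rank at which random states can be separable, and a question of Chen and \DJ okovi\'c on the dimension of a generic polytope face of the separable states. The proof computes the mixed moments of a Gibbs measure on product vectors by Wick calculus.
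\end{abstract}

\section{Introduction}

A basic question about any model of random quantum states is whether its states are entangled. Let $\Hil=\C^{d_1}\otimes\dots\otimes\C^{d_p}$ have dimension $m$. A state on $\Hil$ is (fully) \textit{separable} if it is a convex combination of projections $\proj{\phi}$ onto product vectors $\phi=x_1\otimes\dots\otimes x_p$, and \textit{entangled} otherwise. The best understood model is the induced ensemble, obtained from a random pure state by tracing out an environment of dimension $s$. Aubrun, Szarek and Ye \cite{ASY} showed that on $\C^d\otimes\C^d$ it becomes separable at a threshold between $cd^3$ and $Cd^3\log^2d$, and proved an analogue for more parties. For unitarily invariant states with one factor of fixed dimension, Nechita \cite{Nechita} gave sufficient conditions for each behaviour.

Gadhave, Ghorbanpour, Hickey, Khalkhali, Klingler, Pagliaroli and Parks \cite{GrE} model a typical subspace by the state
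\[
\rho_{\K}=\frac1n P_{\K},
\]
where $P_\K$ projects onto a Haar-distributed subspace $\K$ of dimension $n$. They call the law of its partial trace the Grassmannian ensemble and compute its moments, limiting spectrum and asymptotic entropy. They also name entanglement among the questions to be asked about typical subspaces. For $n>1$ the state $\rho_\K$ is mixed, and the entropy of a marginal does not decide whether it is entangled. This is the question we address.

There is one classical obstruction. Write
\[
k=m-n,\qquad D=\sum_{i=1}^p(d_i-1).
\]
Product vectors form a projective variety of dimension $D$. Every subspace of codimension $k\le D$ meets it, and for $k>D$ a random subspace almost surely does not \cite{Wallach,Partha,WS}. In the second case $\rho_\K$ is entangled; see \cite{HLW} for quantitative results on smaller subspaces. In the other direction, the separable ball of Gurvits and Barnum \cite{GB} covers $k\le1$ for two parties. Matching purities with the induced ensemble gives $s\approx m^2/k$, which suggests a transition at some $k$ of order $d$ but does not locate it. Moreover, $\rho_\K$ lies on the boundary of the state space, so a separable decomposition may only use product vectors that lie exactly in $\K$. When $k=D$ there are finitely many of these, and their weights must be a nonnegative solution of $n^2$ linear equations.

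We show that the classical obstruction is the only one. Suppose that $p$ is fixed and that the $d_i$ tend to infinity with bounded ratios. Then, uniformly in $k$,
\[
\mathbb P(\rho_\K\text{ is separable})=\begin{cases}1-o(1)& k\le D,\\ 0 & k\ge D+1.\end{cases}
\]
For two parties, $\rho_\K$ is thus entangled up to $n=(d_1-1)(d_2-1)$ and typically separable from the next integer on. For $k\le D$ we prove more: with probability tending to one, every state supported on $\K$ within Hilbert--Schmidt distance $6^{-p}/(2m)$ of $\rho_\K$ is separable (Theorem \ref{thm:main}).

In the same range of dimensions, this settles two earlier questions. Ruskai and Werner \cite[Section 4.2]{RW} asked whether $(d_1-1)(d_2-1)$ is the largest rank at which bipartite states are almost surely entangled. The corresponding range $(d-1)^2<s<d^2$ is also left open, for $d>2$, in \cite[Proposition 7.1]{ASY}. We show that it is the largest such rank. Chen and \DJ okovi\'c \cite[Open problem 1]{CD} asked for the dimension of the polytope of separable states supported on a generic subspace of codimension $D$. We show that it is $n^2-1$, the largest possible value.

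We study the product vectors in $\K$ through a Gibbs measure at exponentially small temperature. A second moment estimate reduces its moments to finitely many Wiener chaoses, much as in pseudo-calibration \cite{BHKKMP}. We bound the resulting tensor networks by minimal cuts, following the theory of graph matrices and matrix chaos \cite{AMP,HP,BLNH}. A few networks with one cycle survive and bias the measure by an amount of order one, as short cycles do in small subgraph conditioning \cite{RobW}. We cancel this bias with a positive polynomial weight, after which three moments rule out every entanglement witness.

Section 2 introduces the Gibbs measure and computes its mixed moments. Section 3 removes the bias, proves the threshold and derives its consequences.

\section{Grassmannian states and product vectors}

Throughout, $p\ge2$ and $\Lambda\ge1$ are fixed, and
\begin{equation}\label{eq:dims}
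d\le d_i\le\Lambda d,\qquad i\in[p]=\{1,\dots,p\}.
\end{equation}
Limits are taken as $d\to\infty$ and are uniform in the $d_i$ and in $k$ within its stated range. Constants $C$ may depend on $p$, $\Lambda$ and any other parameter declared fixed. For a random variable $Z$ we write $Z\prec d^{\alpha}$, or $Z=O_\prec(d^\alpha)$, if $\mathbb P(|Z|>d^{\alpha+\epsilon})\to0$ for every $\epsilon>0$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert--Schmidt norm. We put $d_I=\prod_{i\in I}d_i$.

\begin{definition}
The \textit{Grassmannian state of codimension $k$} is $\rho_\K=P/n$, where $P$ projects onto a Haar-distributed subspace $\K\subset\Hil$ of dimension $n=m-k$. We write $Q=\Id-P$ and denote by $X$ the set of unit product vectors in $\K$.
\end{definition}

For $k\ge1$ we realize $\K$ as the kernel of a $k\times m$ matrix $G$ of independent standard complex Gaussians, and we set $S=G^*G$. In the polar decomposition $G=(GG^*)^{1/2}O$ the two factors are independent, $Q=O^*O$, and $\ex GG^*=m\Id$. Hence
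\begin{equation}\label{eq:condS}
\ex[S\mid Q]=mQ .
\end{equation}

The size of an observable on product vectors depends on all of its partial traces, so we keep track of them together.

\begin{definition}
A \textit{family} $\bw=(w^I)_{I\subset[p]}$ consists of a Hermitian operator $w^I$ on $\bigotimes_{i\in I}\C^{d_i}$ for each $I$, with $w^\emptyset=0$. Its norm is given by $\|\bw\|^2=\sum_I\|w^I\|_2^2$. A Hermitian operator $W$ on $\Hil$ is \textit{admissible} if $W=PWP$ and $\Tr W=0$. Its family $\bW$ consists of the marginals $W^I=\Tr_{[p]\setminus I}W$.
\end{definition}

Let $\nu$ be the law of $\phi=x_1\otimes\dots\otimes x_p$ for independent uniform unit vectors $x_i$. For an operator $A$ we write
\[
\widehat A(\phi)=m\langle\phi|A|\phi\rangle .
\]

\subsection{Wick calculus and tensor networks}

A \textit{network} is a finite multigraph, possibly with open legs, that carries a tensor at each vertex, with one index for each incident half-edge. Its value is obtained by summing over the indices on the edges. If $\chi$ colours the indices of a tensor $T$ left and right, then $\|T\|_\chi$ denotes the operator norm of $T$ as a matrix from the right indices to the left ones. When only one colour is used, this is $\|T\|_2$.

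\begin{lemma}\label{lem:CS}
Consider a network without loops, with tensors $T_v$.
\begin{enumerate}
\item[(a)] Its value has Hilbert--Schmidt norm at most $\prod_v\|T_v\|_2$.
\item[(b)] Suppose that it has no open legs. Colour all vertices except $v_0$ left or right, and let $\chi$ give each index of $T_{v_0}$ the colour of the vertex it leads to. Then the value has modulus at most $\|T_{v_0}\|_\chi\prod_{v\ne v_0}\|T_v\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Contracting two tensors along their common edges is a matrix product, and $\|\cdot\|_2$ is submultiplicative. Adding the vertices one at a time gives (a). For (b), contract the left vertices to a tensor $A$ and the right ones to a tensor $B$. The value is $\sum A_{\alpha\gamma}(T_{v_0})_{\alpha\beta}B_{\beta\gamma}$, which has modulus at most $\|A\|_2\|T_{v_0}\|_\chi\|B\|_2$.
\end{proof}

A \textit{diagram} on $N$ vertices is a tuple of permutations $\pi=(\pi_1,\dots,\pi_p)\in\Sym_N^p$. It acts on $\Hil^{\otimes N}$, with $\pi_i$ permuting the copies of $\C^{d_i}$, and we set
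\[
\Tr_\pi(A_1,\dots,A_N)=\Tr\big(\pi\,(A_1\otimes\dots\otimes A_N)\big).
\]
For a uniform unit vector $x\in\C^{d_i}$, the mean of $\proj{x}^{\otimes N}$ is the sum of all permutations divided by $d_i(d_i+1)\cdots(d_i+N-1)$; see \cite{Harrow}. Therefore, for fixed $N$,
\begin{equation}\label{eq:sphere}
\int\widehat A_1\cdots\widehat A_N\,d\nu=\gamma_N\sum_{\pi\in\Sym_N^p}\Tr_\pi(A_1,\dots,A_N),\qquad 1-\frac Cd\le\gamma_N\le1 .
\end{equation}
The number $\Tr_\pi$ is the value of the network with an edge of party $i$ between $v$ and $\pi_i(v)$. Its loops are partial traces. After they are performed, the vertex $v$ carries the marginal of $A_v$ on $I_v=\{i:\pi_i(v)\neq v\}$. We can therefore define $\Tr_\pi$ for families by placing $w_v^{I_v}$ at $v$, and Lemma \ref{lem:CS} gives
\begin{equation}\label{eq:trbound}
|\Tr_\pi(\bw_1,\dots,\bw_N)|\le\|\bw_1\|\cdots\|\bw_N\| .
\end{equation}

We use two standard facts about Wick products \cite[Chapters 3 and 4]{Janson}. The first is the \textit{product formula}. A product of Wick monomials is a sum over the partial pairings of variables that belong to different monomials. Each pair is replaced by its covariance, and the unpaired variables are Wick ordered. The second is a decoupling identity. Let $F$ be linear or conjugate-linear in each of $N$ arguments, let $G_1,\dots,G_N$ be independent standard Gaussian matrices, and let $G=N^{-1/2}\sum_vG_v$. Then
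\begin{equation}\label{eq:decouple}
\wick{F(G,\dots,G)}=N^{N/2}\,\ex[F(G_1,\dots,G_N)\mid G].
\end{equation}

We draw each copy of $S$ as two \textit{Gaussian vertices}, carrying $\overline G$ and $G$. They are joined by an edge of dimension $k$, called a \textit{bond}, and each has $p$ further half-edges, one for each party.

\begin{definition}
A \textit{Gaussian network} consists of $j$ such pairs. Some party half-edges of the vertices $G$ are joined to half-edges of the same party at vertices $\overline G$, and the others are open legs. We denote by $\N$ its Wick ordered value multiplied by $m^{-j}$.
\end{definition}

Suppose that a connected component $c$ has $j_c$ pairs and $\ell_c$ legs. Its number of independent cycles is
\begin{equation}\label{eq:genus}
g_c=(p-1)j_c+1-\ell_c/2 ,
\end{equation}
and it has $2pj_c+1-g_c$ edges and legs in total. Let $\chi$ be a colouring of the free ends of the legs. Once the vertices are coloured too, an edge or leg is \textit{cut} if its ends have different colours. Let $\kappa_c(\chi)$ be the least number of cut edges and legs in $c$, over all colourings of its vertices. Part (b) of the next lemma is an instance of the iterated noncommutative Khintchine inequality \cite{HP,BLNH}.

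\begin{lemma}\label{lem:net}
Let $1\le k\le 2D$, and fix a Gaussian network.
\begin{enumerate}
\item[(a)] $\ex\|\N\|_2^2\le C\,d^{\sum_c(1-g_c)}$.
\item[(b)] $\ex\|\N\|_\chi\le C(\log d)^j\,d^{\frac12\sum_c(1-g_c-\kappa_c(\chi))}$.
\item[(c)] If $g_c=1$ for all $c$, then $\ex\|\N-\bigotimes_c\N_c\|_2^2\le C/d$, where $\N_c$ is the tensor of the component $c$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the coefficient tensor of $\N$. It has an index for each half-edge at a Gaussian vertex and for each free end, and it is $m^{-j}$ times a product of Kronecker deltas. Colour the vertices and the free ends. As a matrix, $T$ is then $m^{-j}$ times a tensor product over the edges and legs. A cut one contributes an identity matrix, and an uncut one contributes a vector $\sum_ae_a\otimes e_a$ of norm at most $C\sqrt d$. Since $m\ge d^p$, a colouring with $\kappa$ cuts gives a matrix of norm at most
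\begin{equation}\label{eq:flat}
C\,d^{\frac12(\sum_c(1-g_c)-\kappa)} .
\end{equation}

By \eqref{eq:decouple} and Jensen's inequality, in (a) and (b) we may put independent Gaussian matrices at the $2j$ vertices, at the cost of a constant. The mean square Hilbert--Schmidt norm is then $\|T\|_2^2$, and \eqref{eq:flat} with $\kappa=0$ gives (a).

For (b), recall that for independent standard Gaussians $\xi_a$ and fixed $N_1\times N_2$ matrices $A_a$,
\[
\ex\Big\|\sum_a\xi_aA_a\Big\|\le C\sqrt{\log(N_1+N_2)}\,\Big(\Big\|\sum_aA_aA_a^*\Big\|^{1/2}+\Big\|\sum_aA_a^*A_a\Big\|^{1/2}\Big);
\]
see \cite[Theorem 4.1.1]{Tropp}, applied to the real and imaginary parts of the $\xi_a$. The two norms on the right are those of the matrices obtained by making $a$ a column index or a row index. Applying this to the $2j$ vertices in turn gives $C(\log d)^j$ times a sum over the colourings of the vertices. Each term is bounded by \eqref{eq:flat}.

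For (c), the product formula writes $\bigotimes_c\N_c-\N$ as a sum over nonempty pairings of vertices in different components. Each term is a Wick polynomial whose coefficient tensor is the contraction of the tensors $T_c$ along the paired vertices. As in (a), it suffices to bound the Hilbert--Schmidt norm of this contraction by $Cd^{-1/2}$. Every $T_c$ satisfies $\|T_c\|_2\le C$. Choose a component $c$ that contains a paired vertex. Colour its paired vertices right, and its other vertices and free ends left. The component is connected and has legs by \eqref{eq:genus}, so there is at least one cut. Thus $T_c$ acts as a matrix of norm at most $Cd^{-1/2}$ on the contraction of the other tensors, which has bounded norm by Lemma \ref{lem:CS}(a).
\end{proof}

\subsection{A Gibbs measure on product vectors}

From now on we assume $1\le k\le D$ unless another range is stated.

\begin{definition}
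Let $\theta=1-e^{-d}$. The \textit{Gibbs measure} is the random positive measure $d\mu=f_\theta\,d\nu$, where
\[
f_\theta(\phi)=(1-\theta)^{-k}\exp\Big(-\frac{\theta}{1-\theta}\|G\phi\|^2\Big).
\]
\end{definition}

We first show that almost all of its mass lies very close to product vectors that belong to $\K$ exactly.

\begin{lemma}\label{lem:round}
With probability tending to one,
\[
\mu\{\phi:\dist(\phi,X)>e^{-d/4}\}\le e^{-d/40}.
\]
\end{lemma}

\begin{proof}
Fix $\phi=x_1\otimes\dots\otimes x_p$. As a function of $G$, $f_\theta(\phi)$ is a probability density. Under the corresponding law $\mathbb P_\phi$, the vector $G\phi$ has independent entries of variance $e^{-d}$, and the restriction of $G$ to $\phi^\perp$ is standard Gaussian. By Fubini's theorem and Markov's inequality, it suffices to show that
\[
\mathbb P_\phi\big(\dist(\phi,X)>e^{-d/4}\big)\le e^{-d/20}.
\]

For $u\in\bigoplus_ix_i^\perp\cong\C^D$, put $\Phi(u)=\bigotimes_i(x_i+u_i)$. Then
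\[
G\Phi(u)=G\phi+Bu+R(u),\qquad \|R(u)\|\le C\|G\|\|u\|^2\quad\text{for }\|u\|\le1,
\]
where $B$ is a standard Gaussian $k\times D$ matrix. Since $k\le D$, its pseudoinverse $B^+$ is almost surely a right inverse. The number $\|B^+\|_2^2$ is the sum of the inverse squared distances from each row of $B$ to the span of the others. Each of these distances dominates the modulus of a standard complex Gaussian. A union bound gives $\mathbb P_\phi(\|B^+\|>t)\le k^2/t^2$. We also have $\ex_\phi\|G\phi\|^2=ke^{-d}$ and $\ex_\phi\|G\|_2^2\le km$. So for large $d$, outside an event of probability at most $e^{-d/20}$,
\[
\|B^+\|\le e^{d/10},\qquad\|G\phi\|\le e^{-9d/20},\qquad\|G\|\le e^{d/20}.
\]
Under these bounds the map $u\mapsto-B^+(G\phi+R(u))$ sends the closed ball of radius $e^{-d/3}$ into itself. By Brouwer's theorem it has a fixed point $u$, and then $G\Phi(u)=0$. The normalization of $\Phi(u)$ lies in $X$, within distance $Ce^{-d/3}$ of $\phi$.
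\end{proof}

The generating function of the Laguerre polynomials gives the chaos expansion
\[
f_\theta(\phi)=\sum_{j\ge0}\theta^jL_j(\phi),\qquad L_j(\phi)=L_j^{(k-1)}(\|G\phi\|^2)=\frac{(-1)^j}{j!}\,\wick{\|G\phi\|^{2j}}.
\]
Put $q=|\langle\phi|\phi'\rangle|^2$. A Gaussian integral in two variables for each row of $G$ gives $\ex f_\theta(\phi)f_{\theta'}(\phi')=(1-\theta\theta'q)^{-k}$ for all $\theta,\theta'\in[0,1)$. Equivalently,
\begin{equation}\label{eq:laguerre}
\ex L_j(\phi)L_{j'}(\phi')=\delta_{jj'}\binom{k+j-1}{j}q^j .
\end{equation}
Although $\theta$ is exponentially close to one, only boundedly many chaoses affect a moment of fixed order.

\begin{lemma}\label{lem:tail}
Fix $r\ge0$, and let $j_0=2pr+3$. Then
\[
\sup_{\|W_1\|_2,\dots,\|W_r\|_2\le1}\Big|\int\widehat W_1\cdots\widehat W_r\sum_{j>j_0}\theta^jL_j\,d\nu\Big|\prec d^{-1}.
\]
\end{lemma}

\begin{proof}
The supremum is at most $m^r\|R\|_2$, where $R=\int\proj{\phi}^{\otimes r}\sum_{j>j_0}\theta^jL_j\,d\nu$. We have $\iint q^j\,d\nu\,d\nu=\prod_i\binom{d_i+j-1}{j}^{-1}$. Using \eqref{eq:laguerre}, $q\le1$ and $k\le D$, we obtain
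\[
\ex\|R\|_2^2\le\sum_{j>j_0}\theta^{2j}t_j,\qquad t_j=\binom{D+j-1}{j}\prod_{i=1}^p\binom{d_i+j-1}{j}^{-1}.
\]
For large $d$ we have $(d-1)^2\ge2D$, and then for every $j\ge1$,
\[
\frac{(j+1)t_{j+1}}{jt_j}=\frac{1+D/j}{\prod_i\big(1+\frac{d_i-1}{j+1}\big)}\le\frac{1+D/j}{1+\frac{D}{j+1}+\frac{(d-1)^2}{(j+1)^2}}\le1 .
\]
Since $t_{j_0}\le Cd^{-(p-1)j_0}\le Cd^{-j_0}$, it follows that
\[
\ex\|R\|_2^2\le j_0t_{j_0}\sum_{j\ge1}\frac{\theta^{j}}{j}=j_0t_{j_0}\,d\le Cd^{-2pr-2}.
\]
The claim follows because $m^r\le Cd^{pr}$.
\end{proof}

\subsection{Mixed moments}

The moments of $\mu$ differ from those of $\nu$ through a single random family. Let $\Gamma$ denote the partial transpose on the second party.

\begin{definition}
The \textit{bias} is the family $\bh$ with components
\[
h^{[p]\setminus\{i\}}=-\frac1m\Tr_i(S-k\Id)\quad(i\in[p]),\qquad h^{[p]}=\frac1{m^2}\,\wick{(S^\Gamma S^\Gamma)^\Gamma}\quad\text{if }p=2,
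\]
and all other components zero. For families $\bw_1,\dots,\bw_r$ and $l\ge0$, put
\[
\Sigma_l(\bw_1,\dots,\bw_r)=\sum_\pi\Tr_\pi(\bw_1,\dots,\bw_r,\bh,\dots,\bh).
\]
The sum is over the diagrams on $r+l$ vertices in which each of the last $l$ vertices has exactly one neighbour other than itself, and this neighbour is among the first $r$ vertices.
\end{definition}

Copies of $\bh$ attached to the same vertex use disjoint sets of parties. Since $h^I=0$ for $|I|<p-1$, we have $\Sigma_l=0$ for $l>2r$.

An entanglement witness may depend on $\K$ in any way, so we need the following estimate uniformly in the observables.

\begin{theorem}\label{thm:moments}
Assume \eqref{eq:dims} and $1\le k\le D$, and fix $r\ge0$. Then
\[
\sup\Big|\int\widehat W_1\cdots\widehat W_r\,d\mu-\sum_{l=0}^{2r}\frac1{l!}\Sigma_l(\bW_1,\dots,\bW_r)\Big|\prec d^{-1/2},
\]
where the supremum is over all admissible $W_1,\dots,W_r$ with $\|\bW_s\|\le1$.
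\end{theorem}

\begin{proof}
All bounds in this proof refer to the supremum over the $W_s$. By Lemma \ref{lem:tail} we only need the chaoses with $j\le j_0$. By \eqref{eq:sphere},
\begin{equation}\label{eq:expand}
\int\widehat W_1\cdots\widehat W_r\,L_j\,d\nu=\frac{(-1)^j}{j!}\gamma_{r+j}\sum_{\pi\in\Sym_{r+j}^p}V_\pi,
\end{equation}
where
\[
V_\pi=m^{-j}\,\wick{\Tr_\pi(W_1,\dots,W_r,S,\dots,S)}.
\]
The Wick ordering applies only to the $j$ displayed copies of $S$; the $W_s$ are inserted afterwards as coefficients. Thus $V_\pi$ is the contraction of a Gaussian network $\N$ with marginals of the $W_s$.

Call $\pi$ \textit{degenerate} if some Gaussian vertex has all $p$ of its party edges attached to the same $W_s$. Call $\pi$ \textit{principal} if it is not degenerate and every component of $\N$ has $g_c=1$ and all its legs attached to a single $W_s$. We claim that
\begin{equation}\label{eq:claim}
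V_\pi\prec1\ \text{ for principal }\pi,\qquad V_\pi\prec d^{-1/2}\ \text{ for all other }\pi .
\end{equation}
The first bound follows from Lemmas \ref{lem:CS}(a) and \ref{lem:net}(a). We prove the second by induction on $j$. For $j=0$ every diagram is principal.

\textit{Degenerate diagrams.} Let $v$ be a Gaussian vertex whose party edges all go to $W_s$. By the product formula, $V_\pi$ equals the term in which $v$ is taken out of the Wick ordering, minus the terms in which $v$ is paired with a vertex $v'$ of the conjugate type. The first term is zero because $GW_s=0$ and $W_sG^*=0$. A pairing deletes $v$ and $v'$ and splices their corresponding edges, which leaves a diagram $\pi'$ with $j-1$ copies of $S$. No party edge closes up into a free loop, since the party edges of $v$ end at $W_s$. The bond closes up exactly when $v'$ is the partner of $v$. The term is therefore $\frac kmV_{\pi'}$ or $\frac1mV_{\pi'}$. As $k/m\le C/d$, induction gives $V_\pi\prec d^{-1}$.

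\textit{Diagrams that are neither degenerate nor principal.} A colouring of $W_1,\dots,W_r$ induces a colouring $\chi$ of the legs of $\N$. By Lemmas \ref{lem:CS}(b) and \ref{lem:net}(b), it suffices to find a colouring with
\begin{equation}\label{eq:cut}
\sum_c\big(1-g_c-\kappa_c(\chi)\big)\le-1 .
\end{equation}
A component with $g_c\ge1$ never makes a positive contribution. Suppose first that no component is a tree. Then either some $g_c\ge2$, and any colouring works, or some component touches two different $W_s$, and we give these different colours.

Now suppose that some components are trees. Colour the $W_s$ independently and uniformly at random. Each tree has at least two leaves. The only internal edge at a leaf is its bond, so its $p$ party edges are legs. Since $\pi$ is not degenerate, these legs reach at least two different $W_s$. With probability at least $1/2$ they receive both colours, and then one of them is cut whichever colour the leaf has. Hence $\kappa_c$ has mean at least $1$ for each tree. The integer $\sum_{c\text{ a tree}}(1-\kappa_c)$ therefore has mean at most zero. It is positive when all the $W_s$ have the same colour, so it is negative for some colouring. This proves \eqref{eq:cut}, and with it \eqref{eq:claim}.

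\textit{Principal diagrams.} By Lemma \ref{lem:net}(c), we may replace $\N$ by $\bigotimes_c\N_c$ with error $O_\prec(d^{-1/2})$. A component has $2(p-1)j_c$ legs by \eqref{eq:genus}, and the $W_s$ to which it is attached has $2p$ indices. So there are two cases.

If $j_c=1$, the component is a copy of $S$ with a loop in one party $i$. Its tensor is $m^{-1}\Tr_i\wick{S}=-h^{[p]\setminus\{i\}}$.

If $j_c=2$, then $p=2$ and the component uses all four indices of $W_s$. The permutations $\pi_1$ and $\pi_2$ preserve the set consisting of $s$ and the two copies of $S$, and neither fixes $s$. The component is connected, so one of them is a $3$-cycle on this set. Nondegeneracy says that $\pi_1(s)\ne\pi_2(s)$ and $\pi_1^{-1}(s)\ne\pi_2^{-1}(s)$, which forces the other to be the inverse $3$-cycle. The contraction is $m^{-2}\,\wick{\Tr(W_s^\Gamma S^\Gamma S^\Gamma)}=\Tr(W_sh^{[p]})$.

Collapsing each component to one vertex thus turns principal diagrams into the diagrams that contribute to the sums $\Sigma_l$, and it absorbs the sign $(-1)^j$. Relabelling the copies of $S$ acts freely on the former, and relabelling the copies of $\bh$ acts freely on the latter. The collapse is a bijection between the orbits, so the factor $1/j!$ becomes $1/l!$. All principal diagrams have $j\le2r\le j_0$. Finally, $\theta^j\gamma_{r+j}=1+O(1/d)$. The theorem now follows from \eqref{eq:expand} and \eqref{eq:claim}.
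\end{proof}

For example, when $p=2$ and $r=1$ the theorem reads
\begin{multline*}
\int\widehat W\,d\mu=\Tr\big(W^{\{1\}}h^{\{1\}}\big)+\Tr\big(W^{\{2\}}h^{\{2\}}\big)\\
+\Tr\big(W(h^{\{1,2\}}+h^{\{1\}}\otimes h^{\{2\}})\big)+O_\prec(d^{-1/2}).
\end{multline*}
Here $\ex\|h^{\{1\}}\|_2^2=k/d_2$, so the bias is of order one near the threshold.

\section{The separability threshold}

In this section we reweight $\mu$ so that its low moments agree with those of $\nu$ on all admissible observables. Separability then follows by duality.

\subsection{Removing the bias}

We first show that the bias has small flattenings and is nearly the family of an admissible operator.

\begin{lemma}\label{lem:bias}
The bias has the following properties.
\begin{enumerate}
\item[(a)] $\ex\|\bh\|^2\le C$.
\item[(b)] $\|h^I\|_\chi\prec d^{-1/2}$ for every $I$ and every colouring $\chi$ that uses both colours.
\item[(c)] There is an admissible operator $H$ whose family satisfies $\|\mathbf H-\bh\|\prec d^{-1/2}$.
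\end{enumerate}
\end{lemma}

\begin{proof}
Up to sign, each nonzero $h^I$ is a connected Gaussian network with one cycle. So (a) and (b) follow from Lemma \ref{lem:net}.

For (c), put $H_0=\sum_Ih^I\otimes\Id/d_{[p]\setminus I}$. Its marginal on $I'$ is
\[
H_0^{I'}=\sum_I\big(\Tr_{I\setminus I'}h^I\big)\otimes\frac{\Id}{d_{I'\setminus I}} .
\]
If $I\setminus I'$ is nonempty, the partial trace is a network with at least two cycles, and its Hilbert--Schmidt norm is $O_\prec(d^{-1/2})$. If $I'\setminus I$ is nonempty, the second factor has Hilbert--Schmidt norm at most $d^{-1/2}$. Hence $\|H_0^{I'}-h^{I'}\|_2\prec d^{-1/2}$ for every $I'$, including the empty set.

Next we show that $\|H_0\|\prec d^{-1}$. The term with $I=[p]\setminus\{i\}$ has norm at most $\|h^I\|_2/d_i$. When $p=2$, each of the two bonds in $h^{[p]}$ joins a vertex that carries a row index of $h^{[p]}$ to a vertex that carries a column index. These are two disjoint paths from rows to columns. So $\kappa\ge2$, and Lemma \ref{lem:net}(b) gives $\|h^{[p]}\|\prec d^{-1}$.

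Now define the admissible operator
\[
H=PH_0P-\frac{\Tr(PH_0)}{n}P .
\]
With $Z=QH_0$ we have $H_0-PH_0P=QZ+(QZP)^*$, and $\|Z\|_2\le\sqrt k\,\|H_0\|\prec d^{-1/2}$. Let $I$ be nonempty. For an operator $A$ on the parties in $I$,
\[
|\Tr((A\otimes\Id)QZ)|\le\|(A\otimes\Id)Q\|_2\|Z\|_2\le\|A\|_2\|Q^I\|^{1/2}\|Z\|_2 .
\]
Thus $\|(QZ)^I\|_2\le\|Q^I\|^{1/2}\|Z\|_2$, and the same bound holds for $QZP$. By \eqref{eq:condS}, Jensen's inequality and Lemma \ref{lem:net}(b) with $\kappa\ge1$,
\[
\ex\|Q^I\|\le\frac{k}{d_I}+\frac1m\ex\|(S-k\Id)^I\|\le C\log d .
\]
It follows that $\|(H_0-PH_0P)^I\|_2\prec d^{-1/2}$. Finally, $|\Tr(PH_0)|\le|\Tr H_0|+k\|H_0\|\prec1$, while $\|P^I\|_2/n\le m/(n\sqrt{d_I})\le Cd^{-1/2}$. This proves (c).
\end{proof}

Part (b) makes $\widehat H$ asymptotically Gaussian, by the mechanism of the fourth moment theorem \cite{NP}. Theorem \ref{thm:moments} then suggests that $\mu$ acts on admissible observables like a multiple of $e^{\widehat H}\nu$. We therefore multiply it by a positive polynomial close to $e^{-\widehat H}$.

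\begin{theorem}\label{thm:design}
Assume \eqref{eq:dims} and $0\le k\le D$. Fix $\epsilon>0$ and $r_0\ge1$. With probability tending to one, there is a finite positive measure $\widetilde\mu$ on the set $X$ of unit product vectors in $\K$ such that
\[
\Big|\int\widehat W^{\,r}\,d\widetilde\mu-\int\widehat W^{\,r}\,d\nu\Big|\le\epsilon,\qquad0\le r\le r_0,
\]
for all admissible $W$ with $\|\bW\|\le1$.
\end{theorem}

\begin{proof}
For $k=0$ take $\widetilde\mu=\nu$. Let $k\ge1$, and fix $r\le r_0$. Put $\sigma=\|\bh\|$ and $a_l=\Sigma_l(\bW,\dots,\bW)$, with $r$ arguments. Let $\ex_Y$ denote the average over a real Gaussian variable $Y$ whose mean and variance both equal $\sigma^2$. We first show that for every fixed polynomial $F$, uniformly in $W$,
\begin{equation}\label{eq:tilt}
\int\widehat W^{\,r}F(\widehat H)\,d\mu=\sum_{l=0}^{2r}\frac{a_l}{l!}\,\ex_Y\big[\big((1+\partial)^lF\big)(Y)\big]+O_\prec(d^{-1/2}),
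\end{equation}
where $\partial$ denotes differentiation.

It suffices to take $F(y)=y^u$. Apply Theorem \ref{thm:moments} to $r$ copies of $W$ and $u$ copies of $H$, using multilinearity and $\|\mathbf H\|\prec1$. By \eqref{eq:trbound} and Lemma \ref{lem:bias}(c), we may then replace $\mathbf H$ by $\bh$. Call these $u$ copies of $\bh$ \textit{external}, and call the copies supplied by the sums $\Sigma_l$ \textit{internal}.

If an external copy has two different neighbours, colour them differently. Lemmas \ref{lem:CS}(b) and \ref{lem:bias}(b) show that the diagram contributes $O_\prec(d^{-1/2})$. If an external copy has no neighbour, the diagram contributes zero. In the remaining diagrams, each copy of $\bh$ is either attached to one copy of $\bW$ or forms an isolated pair with another copy of $\bh$. No pair consists of two internal copies. Summing over the set of parties used by a pair gives the factor $\sum_I\Tr\big((h^I)^2\big)=\sigma^2$.

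Suppose that $v$ external copies and $l'$ internal copies are attached to copies of $\bW$, and that $l''$ internal copies are in pairs. We choose these $l''$ copies and match them with some of the other $u-v$ external copies. Together with the factor $1/(l'+l'')!$ from Theorem \ref{thm:moments}, this gives the weight $\binom{u-v}{l''}\sigma^{2l''}/l'!$. The remaining external copies are paired among themselves, which gives $\ex_Y(Y-\sigma^2)^{u-v-l''}$. Summing over $l''$ gives $\ex_YY^{u-v}/l'!$. The total is therefore
\[
\sum_{l',v}\frac{a_{l'+v}}{l'!}\binom uv\ex_YY^{u-v}=\sum_l\frac{a_l}{l!}\sum_{v=0}^l\binom lv\ex_Y\big[(\partial^vF)(Y)\big],
\]
which proves \eqref{eq:tilt}.

Now let $F_M(y)=\sum_{u=0}^{2M}(-y)^u/u!$. A Taylor polynomial of the exponential of even degree is positive on $\mathbb R$. Each derivative of $F_M$ is, up to sign, a Taylor polynomial of $e^{-y}$, and the remainder after $N$ terms is at most $|y|^Ne^{|y|}/N!\le2^{-N}e^{3|y|}$. Since $(1+\partial)e^{-y}=0$ and $\ex_Ye^{-Y}=e^{-\sigma^2/2}$, we obtain
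\[
e^{\sigma^2/2}\,\ex_Y\big[\big((1+\partial)^lF_M\big)(Y)\big]\longrightarrow\delta_{l0}\qquad(M\to\infty),
\]
uniformly for $\sigma$ in a bounded interval.

Fix $\eta>0$. By Lemma \ref{lem:bias}(a), there is a constant $\sigma_0$ with $\mathbb P(\sigma>\sigma_0)\le\eta$. When $\sigma\le\sigma_0$, the $a_l$ are bounded by a constant, by \eqref{eq:trbound}. Also $a_0=\int\widehat W^{\,r}d\nu+O(1/d)$ by \eqref{eq:sphere}. We can therefore fix $M$, independently of $d$, so that the positive measure
\[
d\mu'=e^{\sigma^2/2}F_M(\widehat H)\,d\mu
\]
satisfies the required inequalities with $\epsilon/2$ in place of $\epsilon$, with probability at least $1-\eta-o(1)$.

It remains to move $\mu'$ onto $X$. Discard the points at distance more than $e^{-d/4}$ from $X$, and send every other point, measurably, to a nearest point of $X$. Call the resulting measure $\widetilde\mu$. When $\sigma\le\sigma_0$ and $\|\mathbf H-\bh\|\le1$, the density $d\mu'/d\mu$ is at most $d^C$. The functions $\widehat W^{\,r}$ and their Lipschitz constants are also bounded by $d^C$. By Lemma \ref{lem:round}, the integrals change by at most $d^Ce^{-d/40}$. So $\widetilde\mu$ exists with probability at least $1-\eta-o(1)$, and $\eta$ was arbitrary.
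\end{proof}

\subsection{Separability}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $p\ge2$ and $\Lambda\ge1$, and let $d\le d_i\le\Lambda d$. Let $\K$ be a Haar-distributed subspace of $\C^{d_1}\otimes\dots\otimes\C^{d_p}$ of codimension $k<m$, and let $D=\sum_i(d_i-1)$.
\begin{enumerate}
\item[(a)] If $k\le D$, then with probability tending to one as $d\to\infty$, uniformly in $k$ and the $d_i$, every Hermitian operator $\rho=P\rho P$ with
\[
\Tr\rho=1,\qquad\|\rho-\rho_\K\|_2\le\frac{6^{-p}}{2m}
\]
is a separable state. In particular, $\rho_\K$ is separable.
\item[(b)] If $k>D$, then almost surely every state supported on $\K$ is entangled.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is known. The range of a separable state contains a product vector, and for $k>D$ the subspace $\K$ almost surely contains none \cite[Corollary 3.5]{WS}.

For (a), put $t=6^p$ and $\delta=1/(2t)$, and consider the cubic
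\[
\psi(y)=(y+\delta)(y-t)^2=y^3+(\delta-2t)y^2+(t^2-2\delta t)y+\delta t^2 .
\]
Let $W$ be admissible with $\|\bW\|=1$. By \eqref{eq:sphere} and \eqref{eq:trbound},
\[
\int\widehat W\,d\nu=0,\qquad\int\widehat W^{\,2}d\nu=\gamma_2,\qquad\int\widehat W^{\,3}d\nu\le|\Sym_3^p|=t .
\]
Hence
\[
\int\psi(\widehat W)\,d\nu\le t+(\delta-2t)\gamma_2+\frac t2=\delta-\frac t2+o(1),
\]
which is less than $-1$ for large $d$. Apply Theorem \ref{thm:design} with $r_0=3$ and with $\epsilon$ small in terms of $p$. With probability tending to one, $\int\psi(\widehat W)\,d\widetilde\mu<0$ for all such $W$ at once. Since $\psi\ge0$ on $[-\delta,\infty)$, we conclude that
\begin{equation}\label{eq:nowitness}
\min_{\phi\in X}\widehat W(\phi)<-\delta\qquad\text{for every admissible $W$ with }\|\bW\|=1 .
\end{equation}

Suppose that some $\rho$ as in (a) lies outside the compact convex hull of $\{\proj\phi:\phi\in X\}$. Then there is a Hermitian $W=PWP$ such that $\langle\phi|W|\phi\rangle>\Tr(W\rho)$ for all $\phi\in X$. Subtracting a multiple of $P$ preserves this inequality, so we may take $W$ admissible. It is nonzero because the inequality is strict, and we normalize it so that $\|\bW\|=1$. Then $\|W\|_2\le1$ and $\Tr(W\rho_\K)=0$. For all $\phi\in X$ we get
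\[
\widehat W(\phi)>m\Tr\big(W(\rho-\rho_\K)\big)\ge-m\|\rho-\rho_\K\|_2\ge-\delta,
\]
which contradicts \eqref{eq:nowitness}.
\end{proof}

\begin{remark}
The radius in (a) is optimal up to a constant depending on $p$, because the set of all states on $\K$ has inradius $1/\sqrt{n(n-1)}$. Some assumption on the dimensions is necessary. A generic plane in $\C^2\otimes\C^2$ has codimension $D$ and contains only two product vectors up to scalars. They are not orthogonal, so its normalized projection is entangled. Our proof does not cover unbounded ratios $d_i/d_{i'}$ or a growing number of parties.
\end{remark}

The transition cannot be seen by partial transposition.

\begin{prop}
Assume \eqref{eq:dims} and $D<k\le2D$. With probability tending to one, $\rho_\K$ is entangled and has positive partial transpose across every bipartition of the parties.
\end{prop}

\begin{proof}
Let $\Gamma_I$ transpose the parties in a nonempty proper subset $I$. In the matrix $(S-k\Id)^{\Gamma_I}/m$, each of the two Gaussian vertices carries both row and column indices. So $g=0$ and $\kappa\ge2$. By \eqref{eq:condS} and Lemma \ref{lem:net}(b),
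\[
\ex\|Q^{\Gamma_I}\|\le\frac km+Cd^{-1/2}\log d\longrightarrow0 .
\]
Hence $P^{\Gamma_I}=\Id-Q^{\Gamma_I}$ is positive with probability tending to one. Entanglement follows from Theorem \ref{thm:main}(b).
\end{proof}

\subsection{States of low rank and faces}

We finish with the two questions mentioned in the Introduction. In both corollaries, $d$ is larger than a constant depending only on $p$ and $\Lambda$, so that the event in Theorem \ref{thm:main}(a) has positive probability for every $k\le D$.

\begin{corollary}
Assume \eqref{eq:dims} with $d$ sufficiently large. The state on $\Hil$ induced by a uniform pure state on $\Hil\otimes\C^s$ is separable with positive probability if and only if $s\ge m-D$. For two parties this condition is $s>(d_1-1)(d_2-1)$.
\end{corollary}

\begin{proof}
The induced state is $AA^*/\Tr(AA^*)$ for a standard Gaussian $m\times s$ matrix $A$. Its range is a Haar-distributed subspace $\K$ of dimension $n=\min(s,m)$. Given $\K$, it is a normalized Wishart matrix on $\K$ with $s\ge n$ degrees of freedom. It therefore has a positive density on the interior of the set of states on $\K$. The claim follows from the two parts of Theorem \ref{thm:main}.
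\end{proof}

When $k=D$, a generic subspace contains exactly $D!/\prod_i(d_i-1)!$ product vectors up to scalars, this number being the degree of the Segre variety. The separable states supported on it form a polytope, which is a face of the set of all separable states \cite{CD}.

\begin{corollary}
Assume \eqref{eq:dims} with $d$ sufficiently large. For almost every subspace $\K$ of dimension $n=m-D$, the polytope of separable states supported on $\K$ has dimension $n^2-1$.
\end{corollary}

\begin{proof}
The subspaces that meet the Segre variety transversally form a nonempty Zariski open subset $\mathcal U$ of the Grassmannian. This set is connected and has full measure, and on it the intersection points depend locally holomorphically on $\K$. Choose a unit vector $\phi$ for each intersection point, and let $\Delta(\K)$ be the determinant of the map
\[
W\mapsto\sum_\phi\langle\phi|W|\phi\rangle\,\proj\phi
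\]
on the Hermitian operators on $\K$. Then $\Delta$ is real analytic on $\mathcal U$. It is nonzero exactly when the projections $\proj\phi$ span these operators, that is, when the polytope has dimension $n^2-1$. By Theorem \ref{thm:main}(a) this happens on a set of positive measure. So $\Delta$ is not identically zero, and its zero set has measure zero.
\end{proof}

\end{document}
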